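# FACT: Characterizing When Unlabeled Data Makes a Holdout Set Reusable

Claude

*Autonomous unpublished manuscript*

## Abstract

About $\log(T)/\alpha^2$ labeled examples suffice to evaluate $T$ models to accuracy $\alpha$ if the models are fixed in advance. If each model may depend on earlier scores, the holdout set erodes, and order $\sqrt T/\alpha$ examples are necessary. We determine, up to logarithmic factors, how many of these examples need labels. The answer is governed by the loss function, with no restriction on the models or the data distribution. For classification error with any number of classes, $\log(T)/\alpha^2$ labels suffice up to a factor polylogarithmic in $1/\alpha$. For every $\{0,1\}$-valued loss and large $T$, reuse multiplies this count by $\sqrt d$, where $d$ is the Littlestone dimension of the loss. For bounded real-valued losses, we prove matching bounds in terms of the sequential fat-shattering dimension. At fixed small accuracy, every loss therefore needs either $\Theta(\log T)$ or $\tilde\Theta(\sqrt T)$ labels. Squared error is of the first kind, and coverage of prediction intervals is of the second. One procedure attains the optimal number of labels and the optimal total number of examples simultaneously.

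## 1 Introduction

Holdout validation has two costs. It takes labels away from training, and its guarantee weakens once new models are built in response to old scores. Garg et al. (2021) motivated their method RATT by both costs, and proposed paying for a guarantee with unlabeled data instead. Their bound addresses the first cost for a single training run. It leaves the second open, since models that are chosen after inspecting earlier certificates fall outside its guarantee.

The second cost is unavoidable if we count all examples. With $N$ examples, no evaluator can accurately score much more than $N^2$ adaptively chosen models (Hardt & Ullman, 2014; Steinke & Ullman, 2015). However, this barrier does not distinguish cheap examples from expensive ones. A benchmark can often collect more inputs even when it cannot collect more labels. When do those inputs keep the labels from wearing out?

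In this paper, we answer this question for bounded losses. We propose Forecast, Average, Check and Tune (FACT). Given a model, FACT forecasts its loss at each input and averages the forecasts over unlabeled data. It uses the labels only to check this average, and it tunes the forecaster when the check fails. We bound the number of labels that FACT needs and prove a matching lower bound for every loss.

The deciding quantity is the length of a guessing game about a *single label*. One player repeatedly names a prediction, and the other must guess the loss it incurs. Under classification error, a good guesser is wrong at most once. Under interval coverage, the guesser can be wrong forever. We show that a short game limits the total number of failed checks. Conversely, each round of a long game lets an analyst hide one bit at every input, and these bits can be used to trace the holdout set.

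Our results concern sample complexity. We have not optimized logarithmic factors, and FACT need not be efficient for an arbitrary loss, although it has an efficient version for classification. Unlike RATT, it keeps its labeled examples hidden from the learner. In return, it assumes nothing about how models are trained.

## 2 Preliminaries

Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be sets of inputs, labels and actions. We take them to be countable, to avoid questions of measurability, with $\mathcal X$ infinite. Fix a loss $\ell:\mathcal A\times\mathcal Y\to[-1,1]$. A predictor is any map $f:\mathcal X\to\mathcal A$. Its risk under a distribution $\mathcal D$ is $\mathcal E_{\mathcal D}(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$. We write $Pq$ for the mean of $q$ under $P$. The letters $c,C$ denote positive absolute constants, and $\operatorname{polylog}(z)$ stands for $C\log^C(2z)$.

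An *evaluator* holds $n$ labeled examples from $\mathcal D$ and $m$ unlabeled examples from the marginal $\mathcal D_{\mathcal X}$, all independent. In round $t\le T$, an analyst submits a predictor $f_t$ and receives a score $e_t$. As is standard (Dwork et al., 2015a), the analyst may know $\mathcal D$ and be computationally unbounded, but sees the examples only through the scores. The evaluator is *$(\alpha,\delta,T)$-valid* if, for every $\mathcal D$ and every analyst,
$$\Pr\Big(\max_{t\le T}|e_t-\mathcal E_{\mathcal D}(f_t)|\le\alpha\Big)\ge1-\delta .$$

Consider a complete binary tree with an action $a_u$ at each internal node $u$ and a label at each leaf. The tree is *$\gamma$-shattered* if $\ell(a_u,y)-\ell(a_u,y')\ge\gamma$ whenever $y$ lies below the child $u1$ and $y'$ lies below the child $u0$. Let $d_\gamma\le\infty$ be the supremum of the depths of such trees. This is the sequential fat-shattering dimension (Rakhlin et al., 2015), with labels in the role of hypotheses. For a $\{0,1\}$-valued loss and $\gamma\le1$, it is the dimension of Littlestone (1988).

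We use two normalizations.

- Some *null action* $a_0$ has $\ell(a_0,\cdot)=0$. One can allow abstention, which leaves $d_\gamma$ unchanged. Alternatively, one can subtract $\ell(a_0,y)$ from the loss, which shifts all risks equally.
- $d_1\ge1$. For a loss that depends on the label, this fixes the unit of measurement: subtract from each $\ell(a,\cdot)$ its midrange, which involves no labels, and rescale.

For $\alpha\in(0,1]$, define
$$\Gamma=\Gamma(\alpha,T)=\sup_{\alpha\le\gamma\le1}\ \frac{\gamma^2}{\alpha^2}\sqrt{\min\Big\{d_\gamma,\ \Big\lceil \frac{T\alpha^2}{\gamma^2}\Big\rceil\Big\}} .$$
It always satisfies $\alpha^{-2}\le\Gamma\le\alpha^{-2}+\sqrt T/\alpha$.

## 3 Generalization Guarantee for FACT under Reuse

This section gives the upper bound and its main ideas. Complete proofs are in Appendix A.

**Theorem 1.** *For every loss, $\alpha\in(0,1]$, $\delta\in(0,1/2]$ and $T\ge1$, FACT is $(3\alpha,\delta,T)$-valid with*
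$$n\le\Gamma\,\log(2T)\operatorname{polylog}\Big(\frac\Gamma\delta\Big),\qquad m\le\Big(\frac{\sqrt T}{\alpha}+\frac1{\alpha^2}\Big)\operatorname{polylog}\Big(\frac T{\alpha\delta}\Big).$$

If $d_\alpha$ is finite, then $\Gamma$ is bounded as $T$ grows. The label count is then logarithmic in $T$, and the $\sqrt T$ cost falls entirely on unlabeled data.

The proof has three parts. Lemma 1 shows how to check many guesses while paying mainly for the wrong ones. Lemma 2 lets us split the loss into layers that can be forecast. Lemma 3 bounds the number of wrong forecasts in each layer.

A *checker* holds examples from a distribution $P$. A user adaptively submits pairs $(q,g)$, where $q$ takes values in $[-1,1]$ and $g$ is a guess for $Pq$. The checker either accepts or returns a *correction* $s\in\{\pm1\}$. At tolerance $\alpha$, an acceptance is correct if $|Pq-g|\le\alpha$, and a correction is correct if $s(Pq-g)\ge\alpha/2$. The interaction ends after at most $M$ submissions or $K$ corrections.

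**Lemma 1.** *There is a checker that uses*
$$\Big(\frac{\sqrt K}{\alpha}+\frac1{\alpha^2}\Big)\log(2M)\operatorname{polylog}\Big(\frac K{\alpha\delta}\Big)$$
*examples and whose replies are all correct with probability at least $1-\delta$, for every $P$ and every user.*

*Proof sketch.* Arrange about $\log K$ samples in a chain. The first checks the user, and neighboring samples check each other through noisy comparisons. When two neighbors disagree, reweight both toward agreement. Differential privacy limits how far each sample can be overfit, and hence how much reweighting it can need. A potential function shows that the budget for disagreements can be halved at each link. The last sample then never raises a disagreement, so it remains a valid holdout set. ∎

Bisection turns the checker into an *estimator*. Starting from $[-1,1]$, a correct checker accepts a midpoint within $\lceil\log_2(8/\alpha)\rceil$ submissions. Thus $Q$ adaptively chosen means can be estimated to accuracy $\alpha$ from
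$$\big(\sqrt Q/\alpha+\alpha^{-2}\big)\operatorname{polylog}\big(Q/(\alpha\delta)\big)\tag{1}$$
examples.

Next, we approximate the loss at one scale. An *expert* is a map from finite sequences of actions to real numbers. Experts do not see the label. The following lemma is a form of the expert construction of Rakhlin et al. (2015).

**Lemma 2.** *Let $\gamma=2^{-k}\le1$ with $d_\gamma<\infty$. There is a function $F_\gamma$ with values in $[-1,1]$ such that*
$$|F_\gamma(a_1,\dots,a_i;y)-\ell(a_i,y)|\le\gamma .$$
*For every horizon $\bar K$, there is also a set of at most $(4\bar K/\gamma)^{d_\gamma}$ experts with the following property. For every $y$ and every $a_1,\dots,a_I$ with $I\le\bar K$, some expert $E$ satisfies $E(a_1,\dots,a_i)=F_\gamma(a_1,\dots,a_i;y)$ for all $i\le I$.*

We can now describe FACT. Put $\gamma_k=2^{-k}$, and let $k_*$ be the first $k\ge0$ for which $\gamma_k<\alpha$ or $d_{\gamma_k}>T\alpha^2/\gamma_k^2$. Set $\beta=\alpha/\max\{1,k_*\}$ and $\bar K=\lceil C\Gamma^3\rceil$.

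FACT keeps a list $h_1,\dots,h_I$ of predictors, initially empty. Each entry is tagged with a layer and a sign $s_i$. For a submitted predictor $f$ and $k<k_*$, define
$$F^k(x,y)=F_{\gamma_k}\big(h_1(x),\dots,h_I(x),f(x);y\big),\qquad F^{-1}=0,\qquad q^k=F^k-F^{k-1}.$$
This gives a decomposition
$$\ell(f(x),y)=\sum_{k<k_*}q^k(x,y)+q^{\rm rem}(x,y),\qquad |q^k|\le3\gamma_k,\quad|q^{\rm rem}|\le2\gamma_{k_*}.\tag{2}$$
The experts of layer $k$ are the differences between an expert for $\gamma_k$ and an expert for $\gamma_{k-1}$, clipped to $[-3\gamma_k,3\gamma_k]$. For $k=0$, the second expert is zero.

FACT performs the following steps for $k=0,\dots,k_*-1$.

1. **Forecast.** Let $\hat q^k(x)$ be the weighted mean of $E(h_1(x),\dots,h_I(x),f(x))$ over the experts of layer $k$. The weight of $E$ is
$$\exp\Big(\frac{\beta}{36\gamma_k^2}\sum_{i\text{ tagged }k}s_i\,E\big(h_1(x),\dots,h_i(x)\big)\Big).$$
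2. **Average.** Use an estimator on the unlabeled data to find $g^k$ within $\beta/4$ of $\mathcal D_{\mathcal X}\hat q^k$.
3. **Check.** Submit $(q^k,g^k)$ at tolerance $\beta$ to a checker on labeled data reserved for layer $k$.
4. **Tune.** If the reply is a correction $s$, append $f$ to the list with tag $(k,s)$, recompute (2), and restart from layer $0$.

Once all layers accept in one pass, FACT returns $\sum_kg^k+g^{\rm rem}$. If $\gamma_{k_*}<\alpha$, it sets $g^{\rm rem}=0$. Otherwise, a separate estimator on labeled data supplies $g^{\rm rem}$ within $\alpha$ of $\mathcal Dq^{\rm rem}$.

**Lemma 3.** *As long as all replies and estimates are correct and the list has length at most $\bar K$, layer $k$ receives at most $576\,\gamma_k^2d_{\gamma_k}\log(4\bar K/\alpha)/\beta^2$ corrections.*

We can now read off the label count. Ignoring logarithms, layer $k$ has range $\gamma_k$ and needs $K=\gamma_k^2d_{\gamma_k}/\alpha^2$ corrections. After rescaling, Lemma 1 charges $\gamma_k\sqrt K/\alpha=\gamma_k^2\sqrt{d_{\gamma_k}}/\alpha^2$ labels for it. This is the term that appears in $\Gamma$.

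**Comparison with Thresholdout.** The reusable holdout of Dwork et al. (2015b), with the analysis of Bassily et al. (2016), is a checker that uses about $\sqrt K\log(M)/\alpha^2$ examples. For classification, it would give $\log(T)/\alpha^3$ labels. That analysis requires the sample to remain representative, a requirement with an inherent cost (Nissim et al., 2018). Our checker allows its samples to be overfit and compensates with weights.

**An efficient version for classification.** For classification error, a table of class scores can replace the layers and experts.

**Proposition 1.** *For classification error with any number of classes, there is an $(\alpha,\delta,T)$-valid evaluator with*
$$n\le\frac{\log(2T)}{\alpha^2}\operatorname{polylog}\Big(\frac1{\alpha\delta}\Big)$$
*and $m$ as in Theorem 1. It evaluates each classifier only on its $n+m$ inputs and uses a number of operations polynomial in $n$, $m$ and $T$.*

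## 4 Lower Bound for Arbitrary Evaluators

We now show that no evaluator does substantially better than FACT, whatever the loss. Complete proofs are in Appendix B.

**Theorem 2.** *For every loss, $\alpha\in(0,1]$ and $T\ge1$, every $(\alpha/1000,1/20,T)$-valid evaluator satisfies*
$$n\ge c\,\Gamma\log\Big(2+\frac T{\Gamma^2}\Big),\qquad n+m\ge c\Big(\frac{\sqrt T}\alpha+\frac1{\alpha^2}\Big).$$
*The first inequality holds even if the evaluator is told $\mathcal D_{\mathcal X}$.*

Since $\log(2T)\le\log(2+T/\Gamma^2)+\log(2\Gamma^2)$, the label bounds in Theorems 1 and 2 differ by a factor $\operatorname{polylog}(\Gamma)$ and a constant factor in the accuracy. The second inequality is essentially the bound of Steinke & Ullman (2015). We recover it from the first.

The attack divides the inputs into groups. Our first lemma converts accurate overall scores into rough estimates for the individual groups.

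**Lemma 4.** *There is an absolute constant $C_0\ge2$ such that, for all integers $r,H\ge1$, some set $\Sigma\subseteq\{\pm1\}^{rH}$ with $2|\Sigma|\le HC_0^r$ satisfies*
$$\|v\|_1\le2\sqrt H\,\max_{\sigma\in\Sigma}\langle\sigma,v\rangle\qquad\text{for all }v\in\mathbb R^{rH}.$$

The second shows that each group needs about $\sqrt R$ labels to survive $R$ rounds.

**Lemma 5.** *Let $\alpha\le\gamma\le1$ and $H=\lceil\gamma^2/\alpha^2\rceil$. Let $r,R\ge1$ be integers with $R\le d_\gamma$ and $RHC_0^r\le T$. Every $(\alpha/500,1/20,T)$-valid evaluator has $n\ge rH\sqrt R/120$, even if it is told $\mathcal D_{\mathcal X}$.*

*Proof sketch.* Label each input by a random leaf of a shattered tree. In round $t$, the analyst draws a secret bit for each input, with a random bias for each group. Where the secret bit equals the $t$-th turn of that input's path, the analyst plays the action at the corresponding node. Elsewhere, the analyst plays the null action.

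The risk now encodes the biases. Yet the predictor reveals nothing about the secret bits outside the labeled sample, because each turn acts as a one-time pad. Accurate scores must therefore correlate with the secret bits of the labeled inputs. The analyst detects this correlation and stops using those inputs. Each labeled input can supply only $O(\sqrt R)$ correlation in total, whereas each group requires $\Omega(R)$. ∎

## 5 Examples and Implications

For error rates, the two theorems reduce to a single formula. Proofs for this section are in Appendix C. Throughout, $\delta=1/20$, $T\ge2$, and unlabeled data is free.

**Corollary 1.** *Let $\ell$ be a $\{0,1\}$-valued loss that depends on both arguments, with or without a null action. Let $d$ be its Littlestone dimension and $\bar d=\min\{d,\lceil\alpha^2T\rceil\}$. For $\alpha\le1/2000$, the optimal number of labels is*
$$\sqrt{\bar d}\cdot\frac{\log T}{\alpha^2},$$
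*up to a factor $\operatorname{polylog}(\bar d/\alpha)$.*

**Two kinds of losses.** No loss has an intermediate rate of erosion, such as $T^{1/4}$.

**Corollary 2.** *If $d_\gamma<\infty$ for all $\gamma>0$, the optimal number of labels is $\Theta(\log T)$ at every fixed small accuracy. Otherwise, it is $\tilde\Theta(\sqrt T)$ at every fixed small accuracy, and unlabeled data saves at most logarithmic factors.*

**A transition at exponent four.** Reuse can be nearly free even when the dimension grows polynomially at fine scales.

**Corollary 3.** *If $d_\gamma\asymp\gamma^{-p}$ and $T\ge\alpha^{-p}$, then for small $\alpha$ the optimal number of labels is $\alpha^{-\max\{2,\,p/2\}}\log T$, up to a factor polylogarithmic in $1/\alpha$.*

| Loss | Dimension $d_\gamma$ | Labels for large $T$ |
|---|---|---|
| Classification error, any number of classes | $1$ | $\log(T)/\alpha^2$ |
| Squared or absolute error on $[0,1]$ | $O(\log(2/\gamma))$ | $\log(T)/\alpha^2$ |
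| Inner product of vectors in a Hilbert ball | $\asymp\gamma^{-2}$ | $\log(T)/\alpha^2$ |
| Linear score, labels in the $\ell_p$ ball, $p>4$ | $\asymp\gamma^{-p}$ | $\log(T)/\alpha^{p/2}$ |
| Interval miscoverage, $b$-bit labels | $b$ | $\sqrt b\,\log(T)/\alpha^2$ |
| Interval miscoverage, unlimited precision | $\infty$ | $\sqrt T/\alpha$ |

*Table 1. Optimal label counts, up to a factor $\operatorname{polylog}(\Gamma)$.*

Thus a regression benchmark with enough unlabeled data can report squared error for exponentially many adaptive submissions. In the worst case, it can report interval coverage for only quadratically many. This happens although intervals have VC dimension two.

## 6 Discussion and Connections to Prior Work

**Certifying generalization with unlabeled data.** Garg et al. (2021) certify a model through its fit to randomly labeled inputs. Kääriäinen (2005) and Bazinet et al. (2026) use its disagreement with a reference predictor. Talwar (2026) studies when trained models can be evaluated at all, including with unlabeled data. Our question concerns a sequence of models, each chosen in response to earlier scores.

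**Adaptive data analysis.** Following Dwork et al. (2015a), Bassily et al. (2016) showed that $\tilde O(\sqrt T/\alpha^2)$ examples suffice for arbitrary bounded queries. On a finite domain $\mathcal Z$, they obtained $\tilde O(\sqrt{\log|\mathcal Z|}\log(T)/\alpha^3)$. A recent mechanism of Lyu uses $\tilde O(\sqrt T/\alpha+\alpha^{-4})$ examples, as reported by Cohen & Stemmer (2026). Gribelyuk et al. (2026) study the gap between the upper and lower bounds in both settings. We make no claim of priority for fully supervised rates such as (1). Our contribution is to characterize the number of *labels*, for each loss and independently of the input domain.

The closest upper bound is due to Huh (2026), who obtains an efficient mechanism with sample size logarithmic in $T$ when the distribution is dense relative to a known reference. That setting covers a known input marginal with a bounded number of classes. Theorem 1 allows an unknown marginal and infinitely many labels, and it gives the optimal dependence on accuracy for both kinds of data.

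The closest lower bound is due to Lyu & Talwar (2025). They show that arbitrary queries on a finite domain require $\Omega\big(\sqrt{\log|\mathcal Z|}\log(T)/(\alpha^2\log(1/\alpha))\big)$ examples. Theorem 2 applies to each loss separately, including losses that permit only very restricted queries.

**Origins of the techniques.** Updating a public hypothesis only after a failed test is the design of private multiplicative weights (Hardt & Rothblum, 2010). The forecaster in Proposition 1 is of the kind used by Hébert-Johnson et al. (2018). The checker interface follows Dwork et al. (2015b) and Rogers et al. (2020). Our attack builds on encrypted queries (Hardt & Ullman, 2014), interactive fingerprinting (Steinke & Ullman, 2015), and the correlation identity of Dwork et al. (2015c). Combining fingerprinting with reconstruction is due to Bun et al. (2014). The new step in the attack is to obtain the encryption from an arbitrary shattered tree.

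**Other related work.** The Littlestone dimension of a query class also governs private synthetic data (Bousquet et al., 2020) and adversarial sampling (Alon et al., 2021). Here, the class of predictors is unrestricted, and the dimension belongs to the loss at one input. The Ladder (Blum & Hardt, 2015) supports exponentially many submissions without unlabeled data, but it tracks only the best score so far.

## 7 Conclusion and Future Work

Unlabeled data stops a holdout set from eroding exactly when the loss has finite sequential fat-shattering dimension at every scale. For classification, adaptive reuse costs almost no additional labels.

Three questions remain. The logarithmic factors in Lemma 1 must be reduced before the method is practical. It would be useful to know which losses admit efficient forecasters. Finally, our lower bound uses an analyst who knows the distribution, and less informed analysts may allow more reuse.

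# Supplementary Material

Besides elementary probability inequalities, the proofs use four standard results. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-*private* if $\Pr(\mathcal M(S)\in O)\le e^\epsilon\Pr(\mathcal M(S')\in O)+\delta$ for all events $O$ and all samples $S,S'$ that differ in one entry.

**Fact 1** (AboveThreshold; Dwork & Roth, 2014, Theorem 3.23). Let $u_1,u_2,\dots$ be adaptively chosen statistics, each changing by at most $\Delta$ when one entry of $S$ changes. Draw $\rho\sim\mathrm{Lap}(\zeta/2)$ and independent $\nu_i\sim\mathrm{Lap}(\zeta)$. Reporting whether $u_i(S)+\nu_i\ge\rho$, up to the first success, is $(4\Delta/\zeta,0)$-private.

**Fact 2** (Composition; Dwork & Roth, 2014, Theorem 3.20). For $\lambda>0$, an adaptive composition of $k$ algorithms that are $(\epsilon,0)$-private is $\big(\epsilon\sqrt{2k\lambda}+k\epsilon(e^\epsilon-1),\,e^{-\lambda}\big)$-private.

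**Fact 3** (Exponential weights; Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Suppose $N$ experts predict values $E_i\in[-r,r]$. Let $\hat q_i$ be their mean with weights $\exp(\eta\sum_{i'<i}s_{i'}E_{i'})$. For every sequence of signs $s_1,\dots,s_I$ and every expert,
$$\sum_{i\le I}s_i(E_i-\hat q_i)\le\frac{\log N}\eta+\frac{\eta r^2I}2 .$$

**Fact 4** (Nets; Blumer et al., 1989). For every distribution with finite support in $\mathbb R^G$ and every $\epsilon\in(0,1)$, some set of at most $C(G/\epsilon)\log(2/\epsilon)$ support points meets every halfspace of probability at least $\epsilon$.

## A Proofs from Section 3

### A.1 Proof of Lemma 1

Round $K$ up to $2^J$ with $J\ge1$. Set
$$\eta=\frac\alpha{24J},\qquad B=\lceil\log_2(3/\delta)\rceil,\qquad\lambda=\log\frac{128J}\eta,\qquad\epsilon^{-2}=512\lambda\Big(K+\frac J{\eta^2}\Big),$$
$$p_0=\frac{\eta\delta}{120BJ},\qquad\Lambda=\log\frac{8J(M+K)}{p_0},\qquad\zeta=\frac\eta{3\Lambda},\qquad n_0=\Big\lceil\frac{16}{\zeta\epsilon}\Big\rceil .$$
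The checker makes at most $B$ *runs*. Each run uses fresh samples $S_1,\dots,S_{J+1}$ of size $n_0$. The total $B(J+1)n_0$ is within the stated bound.

**The checker.** Let $\psi(t)=t^2/2$ for $|t|\le1$, and $\psi(t)=|t|-1/2$ otherwise. Then $|\psi'|\le1$, and
$$\psi(t+u)\le\psi(t)+\psi'(t)u+u^2/2,\qquad\kappa|t|\le\psi(t)+\kappa^2/2\quad(0\le\kappa\le1).\tag{3}$$
Sample $j$ has empirical distribution $P_j$. It carries a function $v_j$, initially zero, and a variable $\rho_j\sim\mathrm{Lap}(\zeta/2)$. Its current estimate for the query $q$ is
$$\hat\mu_j=P_j\big[(1+\psi'(v_j))\,q\big].$$
Every test below uses a fresh $\nu\sim\mathrm{Lap}(\zeta)$. On a submission $(q,g)$, the checker proceeds as follows.

1. Sweep through $j=1,\dots,J$ and $s=\pm1$, testing whether
$$s(\hat\mu_{j+1}-\hat\mu_j)+\nu\ge3\eta+\rho_j+\rho_{j+1}.$$
A success is an *alarm on link $j$*. After an alarm, update
$$v_j\leftarrow v_j+s\eta q,\qquad v_{j+1}\leftarrow v_{j+1}-s\eta q/2,$$
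redraw $\rho_j$ and $\rho_{j+1}$, and restart the sweep.
2. After a sweep with no alarm, test for $s=\pm1$ whether $s(\hat\mu_1-g)+\nu\ge3\alpha/4+\rho_1$. At the first success, called an alarm on link $0$, redraw $\rho_1$ and return the correction $s$. If neither test succeeds, accept.

A run is *exhausted* as soon as some link $j\ge1$ has had $K2^{-j}$ alarms, including the resulting update. The pending submission then passes to the next run. The checker fails if all $B$ runs are exhausted.

We analyze one run, conditionally on all earlier runs. It has fewer than $K$ alarms on links $j\ge1$, at most $K$ on link $0$, and at most $M+K$ sweeps. It therefore draws at most $8J(M+K)$ Laplace variables. Let $\mathcal G$ be the event that all of them have magnitude at most $\eta/3$. Then $\Pr(\mathcal G^c)\le p_0$.

**Part 1: The replies are correct.** The first alarm on link $J$ exhausts the run, so $v_{J+1}=0$ whenever a reply is given. Consider a modified run in which the tests on link $J$ never succeed. Its queries are independent of $S_{J+1}$, and they include every query answered in the actual run. By Hoeffding's inequality, all these queries satisfy $|P_{J+1}q-Pq|\le\eta$, except with probability $2Me^{-n_0\eta^2/2}$. This probability is at most $p_0$, because $n_0\ge48\Lambda/\eta^2$.

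Suppose this event and $\mathcal G$ both hold. A sweep with no alarm gives $|\hat\mu_{j+1}-\hat\mu_j|\le4\eta$ for every $j$. Hence $|\hat\mu_1-Pq|\le(4J+1)\eta$. The noise in step 2 is at most $\eta$, and $(4J+2)\eta\le\alpha/4$. An acceptance therefore implies $|Pq-g|\le\alpha$, and a correction implies $s(Pq-g)\ge\alpha/2$.

**Part 2: Exhaustion lowers a potential.** Define
$$\Phi=\sum_{j=1}^{J+1}2^j\,P_j\big[v_j+\psi(v_j)\big],$$
which starts at zero. By (3), an alarm on link $j\ge1$ increases $\Phi$ by at most
$$2^j\Big(-\eta\,s(\hat\mu_{j+1}-\hat\mu_j)+\tfrac34\eta^2\Big).$$
On $\mathcal G$, we have $s(\hat\mu_{j+1}-\hat\mu_j)\ge2\eta$, so this quantity is at most $-2^j\eta^2$. In every case it is at most $5\cdot2^j\eta$.

Thus, on $\mathcal G$, the final potential is nonpositive, and it is at most $-K\eta^2$ if the run is exhausted. Off $\mathcal G$, it is at most $5JK\eta$. At the end of the run,
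$$\mathbb E\Phi\le-K\eta^2\Pr(\text{exhausted},\mathcal G)+5JK\eta\,p_0.\tag{4}$$

**Part 3: Privacy bounds the potential from below.** Fix $j$. Condition on the user's randomness, the other samples, the sequences of variables $\rho_i$ for $i\ne j$, and the noise in tests that do not involve $S_j$.

The query and all functions $v_i$ are then determined by the earlier outcomes of tests involving $S_j$. Each such test has the form in Fact 1, with threshold noise $\rho_j$ and sensitivity $4/n_0$. The variable $\rho_j$ is redrawn after each success. These tests thus form a sequence of $(\epsilon,0)$-private instances of AboveThreshold. The caps on the links adjacent to $S_j$ allow at most $k_j=4K2^{-j}$ instances. They also give $\|v_j\|_\infty\le\eta k_j$.

Put $t_j=\epsilon\sqrt{k_j\lambda}$, so that $t_j\le1/16$. By Fact 2, the final function $v_j$ is $(2t_j,e^{-\lambda})$-private with respect to $S_j$. Now replace one sample point by an independent copy, and evaluate the resulting function at the removed point. Privacy gives, for the positive and negative parts,
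$$\mathbb EPv_j^+\le e^{2t_j}\,\mathbb EP_jv_j^++e^{-\lambda}\eta k_j,\qquad\mathbb EPv_j^-\ge e^{-2t_j}\,\mathbb EP_jv_j^--e^{-\lambda}\eta k_j .$$
Subtract these inequalities and use (3) with $\kappa=e^{2t_j}-1\le4t_j$. This yields
$$\mathbb E\Big[Pv_j-P_j\big[v_j+\psi(v_j)\big]\Big]\le k_j\big(8\epsilon^2\lambda+2\eta e^{-\lambda}\big)\le\frac{k_j\eta^2}{32J}.$$
Every update preserves the identity $\sum_j2^jv_j=0$. Multiplying by $2^j$ and summing therefore cancels the population terms:
$$-\mathbb E\Phi\le(J+1)\cdot4K\cdot\frac{\eta^2}{32J}\le\frac{K\eta^2}4.\tag{5}$$

By (4) and (5), the run is exhausted with probability at most $1/4+5Jp_0/\eta+p_0\le1/2$. All $B$ runs are exhausted with probability at most $2^{-B}\le\delta/3$. By Part 1, some reply is incorrect with probability at most $2Bp_0\le\delta/3$. ∎

### A.2 Proof of Lemma 2

For $V\subseteq\mathcal Y$, let $d(V)$ be the largest depth of a $\gamma$-shattered tree with leaf labels in $V$, with $d(\emptyset)=-1$. Cover $[-1,1]$ by the at most $3/\gamma$ bins $[i\gamma,(i+1)\gamma)$ that meet it. An action $a$ splits a nonempty $V$ according to the bin containing $\ell(a,y)$. Call a bin *full* if its part of $V$ has dimension $d(V)$.

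Two distinct full bins must be adjacent. Otherwise, joining their trees under the root action $a$ would give a shattered tree of depth $d(V)+1$. Let $c(V,a)$ be the left endpoint of the highest full bin. Set it to zero if there is no full bin or $V$ is empty. Every value in a full bin is within $\gamma$ of $c(V,a)$.

To define $F_\gamma$, start with $V=\mathcal Y$ and process the actions in order.

- If $|\ell(a_i,y)-c(V,a_i)|\le\gamma$, output $c(V,a_i)$ and keep $V$.
- Otherwise, declare an *exception*. Output the left endpoint of the bin containing $\ell(a_i,y)$, and replace $V$ by its part in that bin.

Each output is within $\gamma$ of the loss. The set $V$ always contains $y$, and every exception lowers $d(V)$. Hence there are at most $d_\gamma$ exceptions.

Given the times and bins of the exceptions, this procedure can be run without knowing $y$. Take one expert for each possible list of at most $d_\gamma$ exceptions up to time $\bar K$. There are at most $(1+3\bar K/\gamma)^{d_\gamma}\le(4\bar K/\gamma)^{d_\gamma}$ such lists. ∎

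### A.3 Proof of Lemma 3

Suppose layer $k$ has received $I_k$ corrections. For a list entry $i$ tagged $k$, let $q_i$ and $\hat q_i$ be the query and forecast that produced it. Correctness of the check and the average gives
$$s_i\big(\mathcal Dq_i-\mathcal D_{\mathcal X}\hat q_i\big)\ge\beta/2-\beta/4=\beta/4 .$$

Fix the list and a pair $(x,y)$. The value $q_i(x,y)$ was computed from the action sequence $h_1(x),\dots,h_i(x)$. By Lemma 2, a single expert of layer $k$ reproduces all these values. Clipping does not change them, by (2). Since $d_{\gamma_{k-1}}\le d_{\gamma_k}$, the number $N_k$ of experts satisfies $\log N_k\le2d_{\gamma_k}\log(4\bar K/\alpha)$.

Apply Fact 3 to the entries tagged $k$, with $r=3\gamma_k$ and $\eta=\beta/(36\gamma_k^2)$:
$$\sum_{i\text{ tagged }k}s_i\big(q_i(x,y)-\hat q_i(x)\big)\le\frac{36\gamma_k^2\log N_k}\beta+\frac{\beta I_k}8 .$$
This holds for every $(x,y)$. Integrating over $\mathcal D$ makes the left side at least $\beta I_k/4$. Thus $I_k\le288\gamma_k^2\log(N_k)/\beta^2$. ∎

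### A.4 Proof of Theorem 1

We have $k_*\le1+\log_2(1/\alpha)$ and $\alpha^{-2}\le\Gamma$. For $k<k_*$, put $W_k=\gamma_k^2d_{\gamma_k}/\alpha^2$. The definitions of $k_*$ and $\Gamma$ give
$$1\le W_k\le\min\{T,\Gamma^2\},\qquad\frac{\gamma_k^2}{\alpha^2}\le\frac{\gamma_k}\alpha\sqrt{W_k}\le\Gamma.\tag{6}$$

Give checker $k$ the budget
$$K_k=1+\big\lfloor576\,k_*^2W_k\log(4\bar K/\alpha)\big\rfloor .$$
If the constant in $\bar K=\lceil C\Gamma^3\rceil$ is large enough, then $\sum_kK_k<\bar K$. If any checker or estimator fails to reply, or any checker reaches its budget, FACT returns zero from then on. It thus makes at most $M=T+\sum_kK_k\le T\operatorname{polylog}(\Gamma)$ passes through the layers.

Give every checker and estimator its own examples and failure probability $\delta/(k_*+2)$. For each of them, the analyst and the rest of FACT together form a user who sees its examples only through its replies. With probability at least $1-\delta$, all replies are therefore correct. On this event, Lemma 3 shows that no budget is reached. By (2), every score has error at most $k_*\beta+2\alpha\le3\alpha$.

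It remains to count examples.

(i) Checker $k$ receives its queries and guesses divided by $3\gamma_k$, at tolerance $\beta/(3\gamma_k)$. By Lemma 1 and (6), it needs at most $\Gamma\log(2T)\operatorname{polylog}(\Gamma/\delta)$ labels.

(ii) The remainder is estimated only if $\gamma=\gamma_{k_*}\ge\alpha$. In that case $d_\gamma\ge\lceil T\alpha^2/\gamma^2\rceil$, so $\Gamma\ge\max\{\gamma\sqrt T/\alpha,\ \gamma^2/\alpha^2\}$. In particular, $T\le\Gamma^2$. Applying (1) to $T$ queries bounded by $2\gamma$ requires $\Gamma\operatorname{polylog}(\Gamma/\delta)$ labels.

(iii) The unlabeled estimator receives at most $k_*M$ queries bounded by $3$, at accuracy $\beta/4$. Since $\Gamma\le\alpha^{-2}+\sqrt T/\alpha$, formula (1) gives the stated bound on $m$.

Summing (i) over the layers and adding (ii) gives the bound on $n$. ∎

### A.5 Proof of Proposition 1

Maintain a table $u:\mathcal X\times\mathcal Y\to[0,1]$, initially zero. For a classifier $f$, put $q(x,y)=\mathbb 1\{f(x)=y\}$ and $\hat q(x)=u(x,f(x))$. Estimate $\mathcal D_{\mathcal X}\hat q$ to accuracy $\alpha/4$ from unlabeled data, obtaining $g$. Check $(q,g)$ on labeled data at tolerance $\alpha$.

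On acceptance, return $1-g$. On a correction $s$, add $s\alpha/4$ to each entry $u(x,f(x))$, clip to $[0,1]$, and try again.

Consider the potential $\mathbb E_{\mathcal D}\sum_{y'}\big(u(x,y')-\mathbb 1\{y'=y\}\big)^2$. It starts at $1$ and is nonnegative. Clipping cannot increase it. While replies are correct, each correction lowers it by at least
$$\frac\alpha2\,s\big(\mathcal Dq-\mathcal D_{\mathcal X}\hat q\big)-\frac{\alpha^2}{16}\ge\frac{\alpha^2}{16}.$$
Hence the budget $K=1+\lfloor16/\alpha^2\rfloor$ is never reached. Lemma 1 and (1), with $M=Q=T+K$ and failure probabilities $\delta/2$, give the sample sizes. Only the nonzero entries of $u$ at unlabeled inputs, and the values of each $v_j$ on its own sample, need to be stored. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4

Split $v$ into $r$ blocks $v^{(k)}$ of length $H$, and let $\sigma$ be uniform. The sum $Z=\langle\sigma^{(k)},v^{(k)}\rangle$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
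$$Z\ge\tfrac12\|v^{(k)}\|_2\ge\|v^{(k)}\|_1/(2\sqrt H).$$
The blocks are independent, so the halfspace $\{\sigma:\langle\sigma,v\rangle\ge\|v\|_1/(2\sqrt H)\}$ has probability at least $(3/32)^r$. By Fact 4, one set of size at most $Cr^2H(32/3)^r\le HC_0^r/2$ meets all these halfspaces. ∎

### B.2 Proof of Lemma 5

Write $\alpha'=\alpha/500$ and $G=rH$. We construct a random distribution together with an analyst. Validity holds for each realization, so it also holds on average.

**The distribution.** Let the marginal be uniform on $G$ groups of $N$ inputs, where $N$ will be taken large. Fix a $\gamma$-shattered tree of depth $R$. Give each input $x$ an independent uniform path $\pi_x\in\{0,1\}^R$, and let its label $y_x$ be the label at the end of that path.

Let $S$ be the set of inputs in the labeled sample. The marginal does not depend on the paths, so we count unlabeled examples among the evaluator's random coins.

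For a node $u$ and a bit $b$, let $\mu_u^b$ be the average of $\ell(a_u,y)$ over the leaves below $ub$. Then $\Delta_u=\mu_u^1-\mu_u^0\ge\gamma$.

**The analyst.** Each input has a score $z_x$, initially zero, and is *active* while $z_x\le3\sqrt R$. In round $t=1,\dots,R$, let $u(x)$ be the node reached by the first $t-1$ bits of $\pi_x$. The analyst does the following.

1. For each group $i$, draw $p_i$ uniformly from $[0,1]$. For each $x$ in that group, draw $b_x\sim\mathrm{Bernoulli}(p_i)$.
2. *Select* $x$ if it is active, $b_x=\pi_{x,t}$, and an independent coin with success probability $\gamma/\Delta_{u(x)}$ succeeds.
3. For $U\subseteq[G]$, let $f_U$ play $a_{u(x)}$ at selected inputs in groups belonging to $U$, and $a_0$ elsewhere. For each $\sigma$ in the set $\Sigma$ of Lemma 4, submit $f_U$ for $U=\{i:\sigma_i=1\}$ and for its complement.
4. Compute estimates $\hat p_i\in[0,1]$ as described below. For each active $x$ in group $i$, add $\hat p_i(b_x-p_i)$ to $z_x$.

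The analyst makes $2R|\Sigma|\le T$ submissions in all.

For step 4, define
$$\theta_i=\frac2{\gamma N}\sum_{\text{selected }x\text{ in group }i}\big(\ell(a_{u(x)},y_x)-\mu^0_{u(x)}\big).$$
The risk of $f_U$ equals $\frac\gamma{2G}\sum_{i\in U}\theta_i$ plus an offset determined by the selected inputs and their nodes. Subtracting offsets from the evaluator's answers, taking differences and rescaling gives an estimate of each $\langle\sigma,\theta\rangle$. If the answers are accurate, each estimate has error at most $4G\alpha'/\gamma$.

Let $\hat\theta$ be the least-norm vector minimizing the largest discrepancy from these estimates. Obtain $\hat p$ by clipping $\hat\theta$ to $[0,1]^G$. When the answers are accurate, Lemma 4 gives
$$\frac1G\|\hat\theta-\theta\|_1\le\frac{16\sqrt H\alpha'}\gamma\le\frac{16\sqrt2}{500}\le\frac1{20}.\tag{7}$$

**Part 1: The secret bits are hidden.** Let the *past* at round $t$ consist of the labeled sample, the full paths of its inputs, the evaluator's coins, the first $t-1$ bits of every path, and the analyst's earlier draws. It determines all earlier predictors and answers. Given the past, the remaining path bits of inputs outside $S$ are independent and uniform.

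Let $\mathcal F$ consist of the past, the coins in step 2, and the indicators $\mathbb 1\{b_x=\pi_{x,t}\}$ for $x\notin S$. These indicators are uniform whatever the values of $p$ and $b$. Hence $(p,b)$ retains its original law given $\mathcal F$. Moreover, given $\mathcal F$, the predictors, answers and offsets depend only on the bits $b_x$ of active inputs in $S$. The same is therefore true of $\hat p$.

**Part 2: The estimates are accurate.** For $x\notin S$, Part 1 shows that the increments of $z_x$ have conditional mean zero and conditional variance at most $1/4$. By the maximal inequality for martingales, $x$ ever becomes inactive with probability at most $(R/4)/(9R)=1/36$.

Now condition on the past and on $p$. The inputs outside $S$ contribute independently to $N\theta_i$, and every contribution has magnitude at most $4/\gamma$. An active input outside $S$ contributes, in expectation,
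$$\frac2\gamma\cdot\frac\gamma{\Delta_{u(x)}}\cdot\frac{p_i}2\cdot\Delta_{u(x)}=p_i .$$
Consequently,
$$\mathbb E|\theta_i-p_i|\le\frac1{36}+\frac4{\gamma\sqrt N}+\frac{5n}{\gamma N}.$$
Clipping can only move $\hat\theta_i$ closer to $p_i$, and $|\hat p_i-p_i|\le1$ always. Combining this with (7) and the failure probability $1/20$, we obtain for large $N$ that, in every round,
$$\frac1G\sum_i\mathbb E|\hat p_i-p_i|\le\frac1{20}+\frac1{20}+\frac1{36}+\frac4{\gamma\sqrt N}+\frac{5n}{\gamma N}\le\frac2{15}.\tag{8}$$

**Part 3: Accuracy raises the scores of labeled inputs.** Fix a round and a group $i$, and let $S_i$ be the set of its active inputs in $S$. By Part 1, $\phi(\xi)=\mathbb E[\hat p_i\mid\mathcal F,p_i=\xi]$ is a polynomial in $\xi$. Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[\hat p_i\sum_{x\in S_i}(b_x-\xi)\ \Big|\ \mathcal F,p_i=\xi\Big]=\xi(1-\xi)\phi'(\xi).$$
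Integrating by parts over $[0,1]$ and averaging over $\mathcal F$, we find
$$\mathbb E\Big[\hat p_i\sum_{x\in S_i}(b_x-p_i)\Big]=\mathbb E\big[(2p_i-1)\hat p_i\big]\ge\frac16-\mathbb E|\hat p_i-p_i| .$$

Sum over groups and rounds. By (8), the final scores satisfy $\mathbb E\sum_{x\in S}z_x\ge GR/30$. On the other hand, a score changes by at most $1$ per round and is frozen once it exceeds $3\sqrt R$. Thus $\sum_{x\in S}z_x\le4n\sqrt R$. It follows that $n\ge G\sqrt R/120$. ∎

### B.3 Proof of Theorem 2

We prove the first inequality under the weaker requirement of accuracy $\alpha'=\alpha/500$. Fix $\gamma\in[\alpha,1]$. Put $w=T\alpha^2/\gamma^2$, $D=\min\{d_\gamma,\lceil w\rceil\}$ and $H=\lceil\gamma^2/\alpha^2\rceil$. It suffices to show that
$$n\ge c\,\frac{\gamma^2}{\alpha^2}\sqrt D\,\log\Big(2+\frac T{\Gamma^2}\Big).\tag{9}$$

Suppose first that $w\ge2C_0$. Take
$$R=\min\big\{d_\gamma,\lfloor w/(2C_0)\rfloor\big\},\qquad r=\big\lfloor\log_{C_0}\big(T/(RH)\big)\big\rfloor .$$
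Then $cD\le R\le D$. Since $T/H\ge w/2$, we have $r\ge1$. Also $RH\le(H\sqrt R)^2\le4\Gamma^2$, so $r\ge c\log(2+T/\Gamma^2)$. Lemma 5 now gives (9).

Suppose instead that $w<2C_0$. Then $D$ and $T/\Gamma^2$ are bounded by absolute constants. Choose an action and two labels whose losses differ by at least $\gamma$. On a single input, give the first label probability $1/2\pm2\alpha'/\gamma$ and the second the remaining probability. The two risks differ by at least $4\alpha'$, so one valid answer distinguishes the two distributions with probability $19/20$. Their Kullback–Leibler divergence is at most $C\alpha^2/\gamma^2$. Pinsker's inequality gives $n\ge c\gamma^2/\alpha^2$, and (9) follows.

For the second inequality, let $\ell^*(a,y)=\mathbb 1\{y>a\}$ on the rationals, with a null action added. Its Littlestone dimension is infinite. Since our loss $\ell$ has $d_1\ge1$, some pair $(\bar a,\bar y)$ satisfies $|\ell(\bar a,\bar y)|\ge1/2$.

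Encode each labeled example $(x,y)$ for $\ell^*$ as an input in $\mathcal X$, and give it the label $\bar y$. Translate a predictor $f$ into one that plays $\bar a$ when $\ell^*(f(x),y)=1$ and plays $a_0$ otherwise. This multiplies its risk by $\ell(\bar a,\bar y)$. An evaluator for $\ell$ with accuracy $\alpha/1000$ therefore yields one for $\ell^*$ with accuracy $\alpha/500$ and $n+m$ labeled examples. Applying (9) to $\ell^*$ with $\gamma=1$ gives $n+m\ge c\alpha^{-2}\sqrt{\lceil T\alpha^2\rceil}$, as required. ∎

## C Proofs from Section 5

**Proof of Corollary 1.** For the upper bound, add a null action. We have $d_\gamma=d$ for $\gamma\le1$, and $\gamma^4\lceil T\alpha^2/\gamma^2\rceil\le2\lceil T\alpha^2\rceil$. Hence $\Gamma\asymp\sqrt{\bar d}/\alpha^2$. Apply Theorem 1 at $\alpha/3$.

For the lower bound, let $a_0$ be the root action of a shattered tree of depth $\bar d$, and put $\ell'(a,y)=\ell(a,y)-\ell(a_0,y)$. Either subtree of the root is $1$-shattered for $\ell'$. Moreover, $\ell'$ depends on $y$. Otherwise, every row of $\ell$ would equal the nonconstant row $\ell(a_0,\cdot)$, and $\ell$ would not depend on its action. Thus $\ell'$ has dimension at least $\max\{1,\bar d-1\}$ at scale $1$.

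An $(\alpha,\delta,T)$-valid evaluator for $\ell$ gives a $(2\alpha,\delta,T-1)$-valid evaluator for $\ell'$, by first scoring the constant predictor $a_0$. Apply Theorem 2 at $2000\alpha$, noting that $z\mapsto z\log(2+(T-1)/z^2)$ is increasing. ∎

**Proof of Corollary 2.** If every $d_\gamma$ is finite, then $\alpha^{-2}\le\Gamma\le\alpha^{-2}\sqrt{d_\alpha}$ for all $T$. If $d_\gamma=\infty$ for some $\gamma\in(0,1]$, then $\Gamma\ge\gamma\sqrt T/\alpha$ for all $\alpha\le\gamma$. Apply Theorems 1 and 2. In the second case, (1) attains the same rate without unlabeled data. ∎

**Proof of Corollary 3.** Each term in $\Gamma$ is $O(\gamma^{2-p/2}/\alpha^2)$, and this bound is largest at $\gamma=1$ or $\gamma=\alpha$. When $T\ge\alpha^{-p}$, the terms at these two endpoints have orders $\alpha^{-2}$ and $\alpha^{-p/2}$. Apply Theorems 1 and 2. ∎

**The dimensions in Table 1.** We take all numbers to be rational and all vectors to have finite support. Any two leaves of a $\gamma$-shattered tree differ in loss by at least $\gamma$ under some action. In particular, they carry distinct labels.

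For classification, a tree of depth two would require its root action to be correct for two distinct labels. Thus $d=1$.

Squared and absolute error on $[0,1]$ are $2$-Lipschitz in the label. The leaves are therefore $\gamma/2$-separated, so $2^{d_\gamma}\le1+2/\gamma$.

For intervals on $2^b$ ordered labels, bisection gives a tree of depth $b$, and counting leaves rules out a deeper one. With unlimited precision, bisection gives every depth.

Finally, let $\ell(a,y)=\langle a,y\rangle$ with $\|y\|_p\le1$ and $\|a\|_{p'}\le1$, where $2\le p<\infty$ and $1/p+1/p'=1$. Coordinate actions and scaled sign vectors give $d_\gamma=\Omega(\gamma^{-p})$.

Conversely, follow a uniform path in a shattered tree of depth $R$. Let $\varepsilon_t\in\{\pm1\}$ be its turns, $a_t$ its actions and $y$ its leaf label. The inequality $\mathbb E_\varepsilon|u+\varepsilon v|^{p'}\le|u|^{p'}+|v|^{p'}$, applied to each coordinate, gives $\mathbb E\|\sum_t\varepsilon_ta_t\|_{p'}^{p'}\le R$. Therefore
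$$\frac{R\gamma}2\le\mathbb E\Big\langle\sum_t\varepsilon_ta_t,\ y\Big\rangle\le R^{1/p'},$$
and so $R\le(2/\gamma)^p$. ∎
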